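# How Tight Can PAC-Bayes be with Gaussian Priors and Posteriors?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask: *if the features, prior and learning algorithm are all meta-learned to minimise a PAC-Bayes bound, how much tightness is lost by requiring Gaussian distributions over linear classifiers?* Suppose that a Gaussian prior and an unrestricted posterior certify risk $\varepsilon$. If the prior is held fixed, a Gaussian posterior can always certify $O(\sqrt{\varepsilon}/\log(1/\varepsilon))$, and sometimes no better. Our main result is that re-learning the prior removes almost all of this loss: for every task distribution, some Gaussian prior and posterior certify $O(\varepsilon\log\log(1/\varepsilon))$ in expectation. The iterated logarithm is necessary, even if the features are re-learned too. The upper bounds are dimension-free and assume nothing about margins or label noise. In contrast, restricting the *prior* to be Gaussian can turn a bound of order $\log(N)/N$ into a constant, whatever features and posterior are used.

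## 1 Introduction

PAC-Bayes bounds hold for all posteriors, but they are usually evaluated at Gaussian ones. Foong et al. (2021) sought the tightest bounds possible for a distribution over tasks. They meta-learned a feature map, a prior, a posterior and the convex function $\Delta$ in the generic PAC-Bayes theorem, and their theory controls the slack due to $\Delta$. One source of slack was left unquantified: their priors and posteriors are Gaussian measures on the weights of a linear classifier.

We study two questions about this restriction. *First, how much does a Gaussian posterior lose when the prior is fixed? Second, how much of that loss can a meta-learner recover?* The second question is specific to meta-learning, because a meta-learner can redesign the prior to suit the posteriors it is allowed to use.

In Section 3, Theorem 1, we answer the first question up to universal constants: the loss is nearly a square root. In Section 4, Theorems 2 and 3, we answer the second: exactly an iterated logarithm remains. The prior that achieves this is a sum of random projections of the original prior, with growing ranks and shrinking scales. Its low rank also lets us show that Gaussian priors are far more restrictive than Gaussian posteriors (Corollary 1).

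## 2 Background and Related Work

We consider labels in $\{-1,+1\}$ and a feature map $\phi\colon\mathcal X\to\mathbb R^k$, with $k$ arbitrary. The loss of $w\in\mathbb R^k$ at $(x,y)$ is $\mathbb 1[y\langle w,\phi(x)\rangle\le0]$. Bounds are evaluated on a risk set $S\sim D^N$, and $\ell_i$ is the loss on its $i$th point. The prior $P$ may depend on a separate prior set of $N_{\rm prior}\ge0$ points, and the posterior $Q$ on all the data. The empirical and generalisation Gibbs risks are $\overline R_S(Q)$ and $\overline R_D(Q)$.

Gaussian measures may be degenerate. We write $\gamma$ for the standard one, $\Phi$ for the normal distribution function, and $\overline\Phi=1-\Phi$. Throughout, $\delta\le\frac12$, $0<\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$. The constants $\varepsilon_0,c,C>0$ and those hidden by $\lesssim$ are universal.

**PAC-Bayes Bounds.** Let $q=\overline R_S(Q)$ and $\alpha=\frac1N(\mathrm{KL}(Q\|P)+\log\frac1\delta)$. With $\mathrm{kl}$ the Bernoulli KL-divergence, define
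$$
\underline p(Q,P)=\sup\{p\in[0,1]:\mathrm{kl}(q,p)\le\alpha\},\qquad
\overline p(Q,P)=\min\Big\{1,\frac{1-e^{-q-\alpha}}{1-e^{-1}}\Big\}.
$$
The second quantity is the bound of Catoni (2007) with $\beta=1$: with probability at least $1-\delta$, it is at least $\overline R_D(Q)$ for all $Q$. The first is at most every bound obtainable from the generic theorem of Germain et al. (2009), including $\overline p$ (Foong et al., 2021, Theorem 4). We use $\underline p$ in hypotheses and impossibility results, and $\overline p$ in guarantees, so that our results cover every $\Delta$.

Put
$$
F_P(Q)=\overline R_S(Q)+\tfrac1N\mathrm{KL}(Q\|P),\qquad
F_P^*=\inf_QF_P(Q)=-\tfrac1N\log\mathbb E_Pe^{-\sum_i\ell_i}\le1 .
$$
Since $\mathrm{kl}(q,p)\le\log\frac{1-q}{1-p}$ for $q\le p<1$, we have $\underline p\ge1-e^{-q-\alpha}$. Hence, with $f=F_P(Q)+\frac1N\log\frac1\delta$,
$$
\tfrac12\min\{1,f\}\le\underline p\le\overline p\le\min\{1,2f\}.\tag{1}
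$$
By the validity of $\overline p$, it follows that with probability at least $1-\delta$, for all $Q$,
$$
\min\{1,\overline R_D(Q)+\tfrac1N\mathrm{KL}(Q\|P)\}\le6\,\underline p(Q,P).\tag{2}
$$

**Gaussian Posteriors.** Langford and Shawe-Taylor (2002) and Seeger (2002) derived PAC-Bayes bounds for Gaussian posteriors. Crammer et al. (2009) optimise such posteriors under margin constraints, and we use a version of their convex programme. Herbrich and Graepel (2002) and Bernstein et al. (2021) instead bound the risk through the prior mass of the version space. Alquier et al. (2016) obtain dimension-dependent rates for Gaussian approximations of Gibbs posteriors under a regularity condition on the inputs. Katsevich and Rigollet (2024) analyse Gaussian approximations of smooth, concentrated targets. Our comparisons need neither regularity nor a bound on the dimension.

**Random Projections.** Random projections approximately preserve large margins (Arriaga and Vempala, 2006; Balcan et al., 2006). Ben-David et al. (2002) combined this with counting to show that most classes have no good linear embedding, and Corollary 1 follows their counting argument. Random subspaces have also been used to tighten PAC-Bayes bounds empirically (Lotfi et al., 2022). We have no margin to preserve, so we rely on Gordon's (1988) method for showing that a random subspace meets a convex set (see also Amelunxen et al., 2014).

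## 3 Characterising the Limits of Gaussian Posteriors for a Fixed Prior

We begin with a single dataset and a prior that cannot be changed.

**Theorem 1.**

(a) *For any $\phi$, $S$ and Gaussian $P$, if some $Q$ has $\underline p(Q,P)\le\varepsilon$, then some Gaussian $Q'$ has $\overline p(Q',P)\le C\sqrt\varepsilon/\log(1/\varepsilon)$.*

(b) *If $N\varepsilon\ge5\log\frac1\delta$, there are $\phi$, $D$, a Gaussian $P$ and a posterior $Q$ with $\overline p(Q,P)\le\varepsilon$ on every sample, such that, with probability at least $1-\delta$, every Gaussian $Q'$ has $\underline p(Q',P)\ge c\sqrt\varepsilon/\log(1/\varepsilon)$.*

**Remark 1.** The prior in (b) is isotropic and centred on a good classifier, as data-dependent priors often are. Conditioning removes an error event of probability $\eta$ at a KL cost of about $\eta$. A Gaussian pays order $1/\log^2(1/\eta)$ merely to reduce that probability by a constant factor.

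We use two lemmas here and in Section 4, both proved in Appendix A. Write $P$ as the law of $\mu+Bz$ with $z\sim\gamma$ on $\mathbb R^k$. The $i$th margin is then
$$
u_i(z)=b_i+\langle a_i,z\rangle,\qquad b_i=y_i\langle\mu,\phi(x_i)\rangle,\quad a_i=y_iB^{\mathsf T}\phi(x_i).
$$
We may construct posteriors in such latent coordinates, since affine maps preserve Gaussianity and do not increase KL. For $U\subseteq[N]$, define
$$
V_U=\{z:u_i(z)>0\text{ for all }i\in U\},\qquad K_U=-\log\gamma(V_U).
$$
The first lemma reduces arbitrary posteriors on noisy data to these convex version spaces.

**Lemma 1.** *There is a distribution $\pi$ on $\{U:K_U<\infty\}$, depending only on $S$ and $P$, with $\mathbb E_\pi K_U\le NF_P^*$, such that for every prior $P'$ and all posteriors $(Q_U)_U$,*
$$
\min_UF_{P'}(Q_U)\le2F_P^*+\frac3N\,\mathbb E_\pi\Big[\sum_{i\in U}\mathbb E_{Q_U}\ell_i+\mathrm{KL}(Q_U\|P')\Big].
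$$

Let $\kappa(\Gamma)=\frac12\sum_\lambda(\lambda-1-\log\lambda)$, summed over the eigenvalues of $\Gamma$, so that $\mathrm{KL}(\mathcal N(m,\Gamma)\|\gamma)=\frac12|m|^2+\kappa(\Gamma)$. Since $\lambda-1-\log\lambda\ge\frac14\log\frac1\lambda$ for $\lambda\le\frac12$,
$$
\textstyle\sum_{\lambda\le1/2}\log\frac1\lambda\le8\kappa(\Gamma).\tag{3}
$$

**Lemma 2.** *Let $K=K_U<\infty$, and let $m,\Sigma$ be the mean and covariance of $\gamma$ conditioned on $V_U$. Put $d_i=u_i(m)$. Then $\frac12|m|^2+\kappa(\Sigma)\le K$, and for $i\in U$ we have $d_i>0$ and $a_i^{\mathsf T}\Sigma a_i\le d_i^2$.*

*Proof of Theorem 1.* Part (b) is proved in Appendix B. For (a), fix $U$ as in Lemma 2. We keep the mean $m$ and shrink the covariance, controlling the cost through the Lagrange multipliers of a convex programme.

**The programme:** Discard indices with $a_i=0$, which are never misclassified. Put $v_i=-a_i/d_i$, so that $W=V_U-m=\{z:\langle v_i,z\rangle<1,\ i\in U\}$. For $r>0$, let
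$$
\psi(r)=\min\{\kappa(\Gamma):\Gamma\succ0,\ v_i^{\mathsf T}\Gamma v_i\le r\text{ for }i\in U\}.
$$
This function is finite and convex, and $\psi(1)\le K-\frac12|m|^2$ by Lemma 2.

Fix $r=t^{-2}$. Slater's condition holds, so the minimiser is $(I+A)^{-1}$ with $A=\sum_i\lambda_iv_iv_i^{\mathsf T}$. The multipliers $\lambda_i\ge0$ vanish on inactive constraints, and $-\frac12\sum_i\lambda_i$ is a subgradient of $\psi$ at $r$.

**Upper bound on the multipliers:** For $s\in[0,1]$, let $\gamma_s=\mathcal N(0,(I+sA)^{-1})$ and
$$
J(s)=-\min_\theta\log\int_We^{\langle\theta,z\rangle}\,\mathrm d\gamma_s(z).
$$
The objective is smooth with positive definite Hessian. It is coercive because $0$ is interior to $W$. Its minimiser $\theta_s$ is therefore smooth in $s$, and the probability measure $\nu_s\propto e^{\langle\theta_s,\cdot\rangle}\mathbb 1_W\gamma_s$ has mean zero. We have $\theta_0=-m$, so $J(0)=K-\frac12|m|^2$. Taking $\theta=0$ shows that $J(1)\ge0$. Differentiating,
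$$
J'(s)=-\tfrac12\sum_i\lambda_i\big(\mathrm{Var}_{\gamma_s}\langle v_i,z\rangle-\mathrm{Var}_{\nu_s}\langle v_i,z\rangle\big).
$$
For an active constraint, $\sigma^2=\mathrm{Var}_{\gamma_s}\langle v_i,z\rangle\ge t^{-2}$. Under $\nu_s$, the variable $Z=\langle v_i,z\rangle/\sigma$ has mean zero and is at most $t$. By Prékopa's theorem, its density is $\Phi'$ times a log-concave function. Lemma A.1(b) gives $\mathrm{Var}\,Z\le1-t\Phi'(t)$. Hence $J'(s)\le-\frac{\Phi'(t)}{2t}\sum_i\lambda_i$, and integrating over $s$ yields
$$
\textstyle\sum_i\lambda_i\le2Kt/\Phi'(t).
$$

**Conclusion:** It follows that $\frac{\mathrm d}{\mathrm dt}\psi(t^{-2})\le2K/(t^2\Phi'(t))$ almost everywhere. For $t\ge1$, the Gaussian $Q_U=\mathcal N(m,(I+A)^{-1})$ errs on each $i\in U$ with probability at most $\overline\Phi(t)$, and
$$
\mathrm{KL}(Q_U\|\gamma)\le K\Big(1+2\int_1^t\frac{\mathrm ds}{s^2\Phi'(s)}\Big)\lesssim K\,\frac{e^{t^2/2}}{t^3}.
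$$
By (1), both $F_P^*$ and $\frac1N\log\frac1\delta$ are at most $2\varepsilon$. Lemma 1 now gives a Gaussian $Q'$ with
$$
\overline p(Q',P)\lesssim\varepsilon+e^{-t^2/2}/t+\varepsilon e^{t^2/2}/t^3.
$$
Choose $t\ge1$ with $e^{t^2}/t^2=1/\varepsilon$. Then $t^2\ge L$, and the last two terms both equal $\sqrt\varepsilon/t^2$. ∎

## 4 Meta-Learning the Tightest Gaussian Bounds

We now draw $D$ from a task distribution $\mathcal T$ and take expectations over both the task and its data. The prior may be adapted to $\mathcal T$.

**Theorem 2.** *Fix any $\mathcal T$, $\phi$ and $N_{\rm prior}$. Suppose that a Gaussian prior $P$ and an arbitrary posterior map $Q$ satisfy $\mathbb E\,\underline p(Q,P)\le\varepsilon$. Then, with the same features and split, there are a centred Gaussian prior $P'$ of rank at most $4N$ and a Gaussian posterior map $Q'$ such that*
$$
\mathbb E\,\overline p(Q',P')\le C\varepsilon\log\log(1/\varepsilon).
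$$

The next result shows that this order is optimal, even when the features can also be changed.

**Theorem 3.**

(a) *Let $N_{\rm prior}=0$ and $N\varepsilon\ge250\log\frac1\delta$. There is a $\mathcal T$ for which some feature map, Gaussian prior and posterior map give $\overline p\le\varepsilon$, while every feature map, Gaussian prior and Gaussian posterior map give $\mathbb E\,\underline p\ge c\,\varepsilon\log\log(1/\varepsilon)$.*

(b) *For every $N_{\rm prior}$ and $N\ge3$, there is a $\mathcal T$ for which the corresponding bounds are $\mathbb E\,\overline p\le\frac8N\log\frac1\delta$ and $\mathbb E\,\underline p\ge\frac cN\log\log N$.*

No analogue of Theorem 2 holds when the starting prior is arbitrary.

**Corollary 1.** *Let $N_{\rm prior}=0$. For every $N$, there is a $\mathcal T$ for which a finitely supported prior achieves $\overline p\le\frac2N\log\frac{CN}\delta$, while every feature map, Gaussian prior and unrestricted posterior map give $\mathbb E\,\underline p\ge c$.*

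Theorem 3 and Corollary 1 are proved in Appendix B.

**The Re-Learned Prior.** Let $\tau=1/(9L)$, $\rho_j=2^j$ and $J=\lceil\log_2N\rceil$. Draw independent standard Gaussian matrices $G_j\in\mathbb R^{k\times\rho_j}$ for $j\ge1$. Given $G=(G_j)_j$, let $P'$ be the law of
$$
w=\theta_0\mu+B\sum_{j=1}^J\frac{\tau^j}{\sqrt{\rho_j}}\,G_j\theta_j,\tag{4}
$$
where $\theta_0\in\mathbb R$ and $\theta_j\in\mathbb R^{\rho_j}$ are independent standard Gaussians. Its rank is at most $2^{J+1}-1<4N$.

The idea is that a version space of mass $e^{-K}$ can be reached using $O(K+1)$ random directions. Shrinking each direction by a power of $L$ makes errors rare, at a cost of $O(\log L)$ per direction. Since $K$ varies between datasets, the prior contains a block of every dyadic size. The decaying scales ensure that the larger, unused blocks need no shrinking.

*Proof of Theorem 2.* Fix the data and a set $U$, with the notation of Lemma 2. In four steps, we construct a Gaussian $Q_U$, depending on $G$, such that
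$$
\mathbb E_G\Big[\sum_{i\in U}\mathbb E_{Q_U}\ell_i+\mathrm{KL}(Q_U\|P')\Big]\lesssim N\varepsilon+(K+1)\log L.\tag{5}
$$

**Choice of the mean:** Let $W=\{z:u_i(z-m)\ge0,\ i\in U\}$, a closed convex set containing $V_U+m$. Apply Talagrand's (1996) transport inequality, $\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$, to $\gamma$ conditioned on $V_U$. For $g\sim\gamma$, this gives
$$
\mathbb E\,\mathrm{dist}(g,W)\le|m|+\sqrt{2K}\le\sqrt{8K}.
$$
Let $j$ be the first index for which $G_j\xi\in W$ for some $|\xi|\le1$. By Lemma A.2, an index $l$ with $\rho_l\ge64K$ fails to have this property with probability at most $e^{-\rho_l/16}$. Summing over $l$,
$$
\mathbb E_G\,\rho_j\lesssim K+1.\tag{6}
$$
If $j>J$, take $Q_U=P'$. The bracket in (5) is then at most $N\le\rho_j$, so (6) covers this case.

Otherwise, define $\bar\theta$ by $\bar\theta_0=2\tau^j$ and $\bar\theta_j=\sqrt{\rho_j}\,\xi$, with all other blocks zero. Then $|\bar\theta|^2\le4+\rho_j$, and for $i\in U$ the margin of (4) at $\bar\theta$ is
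$$
\tau^j\big(2b_i+\langle a_i,G_j\xi\rangle\big)=\tau^j\big(u_i(G_j\xi-m)+d_i\big)\ge\tau^jd_i.\tag{7}
$$

**Choice of the covariance:** Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $\frac12$. Put $\Pi^\perp=I-\Pi$ and $A=\Sigma^{-1}\Pi$. By (3) and Lemma 2, $\Pi$ has rank at most $12K$, the log-determinant of $A$ on the range of $\Pi$ is at most $8K$, and $\Sigma\succeq\frac12e^{-8K}I$. The last fact gives
$$
|b_i|\le d_i+|a_i||m|\le\Lambda d_i,\qquad\Lambda=1+2\sqrt K\,e^{4K}.
$$
Let $H$ be the matrix with column blocks $\tau^{|l-j-1|}G_l/\sqrt{\rho_l}$ for $l\le J$. Take independent $\eta_0\sim\mathcal N(0,1)$ and $\eta=(\eta_l)_{l=1}^J\sim\mathcal N(0,(I+H^{\mathsf T}AH)^{-1})$. Define $Q_U$ as the law of (4) when
$$
\theta_0=\bar\theta_0+\tau^{j+1}\eta_0/\Lambda,\qquad\theta_l=\bar\theta_l+\tau^{2(j+1-l)_+}\eta_l .
$$

Because $j$ depends on $G$, we control $H$ uniformly in $j$. Let $M(v)=\sup_l|G_l^{\mathsf T}v|/(\sqrt{\rho_l}\,|v|)$, with $M(0)=0$. Summing a geometric series gives
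$$
|H^{\mathsf T}v|^2\le2M(v)^2|v|^2.\tag{8}
$$
For fixed $v$ and $s\ge1$, Gaussian concentration gives
$$
\Pr(M(v)>1+s)\le\textstyle\sum_le^{-\rho_ls^2/2}\le2e^{-s^2}.\tag{9}
$$
In particular, $\mathbb E_GM(v)^2\lesssim1$.

**Upper bound on the errors:** For $i\in U$, the margin minus its mean is
$$
\tau^{j+1}\big(\eta_0b_i/\Lambda+\langle\Pi a_i,H\eta\rangle+\langle\Pi^\perp a_i,H\eta\rangle\big).
$$
We bound the standard deviation of each term in the bracket.

- The first is at most $d_i$.
- The second term equals $\langle\Sigma^{1/2}a_i,A^{1/2}H\eta\rangle$. The vector $A^{1/2}H\eta$ has covariance at most $I$, so Lemma 2 gives the bound $d_i$.
- For the third, $\eta$ has covariance at most $I$ and $|\Pi^\perp a_i|^2\le2d_i^2$. Thus (8) gives the bound $2M(\Pi^\perp a_i)d_i$.

The vector $\Pi^\perp a_i$ does not depend on $G$. By (9), $M(\Pi^\perp a_i)\le1+\sqrt L$ except with probability $2\varepsilon$. When this holds, the margin has standard deviation at most $6\sqrt L\,\tau^{j+1}d_i$. By (7), its error probability is then at most $\overline\Phi(\frac32\sqrt L)\le\varepsilon$. The errors therefore contribute at most $3N\varepsilon$ to (5).

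**Upper bound on the KL-divergence:** The covariance $\Gamma$ of $\theta$ is at most $I$, so $\kappa(\Gamma)\le\frac12\log\det\Gamma^{-1}$. Also, $j+1+2\sum_{l\le j}\rho_l(j+1-l)\le9\rho_j$. Hence
$$
\mathrm{KL}(Q_U\|P')\le\tfrac12(4+\rho_j)+\log\Lambda+9\rho_j\log\tfrac1\tau+\tfrac12\log\det(I+H^{\mathsf T}AH).
$$
On the range of $\Pi$ we have $A^{-1}\preceq I$. Taking the determinants on the right over that range,
$$
\log\det(I+H^{\mathsf T}AH)=\log\det A+\log\det(A^{-1}+\Pi HH^{\mathsf T}\Pi)\le8K+2\sum_eM(e)^2,
$$
where $e$ runs over a fixed orthonormal basis of the range. This has expectation $O(K)$. Together with (6) and $\log\Lambda\lesssim K+1$, it proves (5).

**Conclusion:** The distribution $\pi$ in Lemma 1 does not depend on $G$. That lemma and (5) give
$$
\mathbb E_G\min_UF_{P'}(Q_U)\lesssim\varepsilon+(F_P^*+1/N)\log L.
$$
By (1), $\mathbb EF_P^*\le2\varepsilon$ and $\frac1N\log\frac1\delta\le2\varepsilon$, so also $1/N\le3\varepsilon$. Average over tasks and data, and fix a value of $G$ that does at least as well as the average. Then $P'$ depends on the data only through $P$. Let $Q'$ be the best $Q_U$ and apply (1). ∎

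## 5 Conclusions, Open Problems, and Limitations

We have determined, up to constants, the worst-case cost of Gaussian posteriors for linear classifiers. A bound of $\varepsilon$ becomes $\sqrt\varepsilon/\log(1/\varepsilon)$ when the prior is fixed, and $\varepsilon\log\log(1/\varepsilon)$ when it is meta-learned. Thus a Gaussian meta-learner can gain at most an iterated logarithm from richer posteriors alone, whereas richer priors can improve its bound by a factor of order $N/\log N$. Two questions remain.

**Open Problem 1.** What is the best constant in Theorem 2 as $\varepsilon\to0$, if $\Delta$ is also optimised?

**Open Problem 2.** Can a posterior satisfying Theorem 2 be found in polynomial time when the data are linearly separable?

**Limitations.** Our constants are not optimised, so the results do not decide the numerical ranking of PAC-Bayes and test set bounds at $N=30$. The posteriors have full covariance, and we prove their existence without showing that a particular neural process can learn them. Theorem 3 compares learners using the same split of the data; in its examples, enlarging the prior set would help the Gaussian learner.

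## Appendix A: Lemmas for Theorems 1 and 2

*Proof of Lemma 1.* We change measure over a random subsample, in the manner of transductive PAC-Bayes (Catoni, 2007). Let $\nu$ include each index in $U$ independently with probability $\vartheta=1-1/e$. For fixed $w$, the probability that $U$ contains no error is $e^{-\sum_i\ell_i(w)}$. Hence $\pi(U)=\nu(U)e^{NF_P^*-K_U}$ is a probability distribution, and
$$
\mathrm{KL}(\pi\|\nu)+\mathbb E_\pi K_U=NF_P^*.
$$
Both terms on the left are nonnegative. Since $e^{1/2}(1-\vartheta^2)<1$, every $w$ satisfies
$$
\textstyle\mathbb E_\nu\exp\big(\frac12\sum_i\ell_i(w)-\sum_{i\in U}\ell_i(w)\big)\le1.
$$
Changing measure from $\nu\otimes P'$ to $\pi(U)Q_U(\mathrm dw)$ gives
$$
\tfrac N2\,\mathbb E_\pi\overline R_S(Q_U)\le\mathbb E_\pi\Big[\sum_{i\in U}\mathbb E_{Q_U}\ell_i+\mathrm{KL}(Q_U\|P')\Big]+NF_P^*.
$$
Multiply by $2/N$ and add $\frac1N\mathbb E_\pi\mathrm{KL}(Q_U\|P')$. ∎

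**Lemma A.1.**

(a) *A positive variable $Z$ with a log-concave density has $\mathrm{Var}\,Z\le(\mathbb EZ)^2$.*

(b) *Let $t>0$. If $Z\le t$ has mean zero and density $\Phi'$ times a log-concave function, then $\mathrm{Var}\,Z\le1-t\Phi'(t)$.*

*Proof.* We use the crossing argument of Karlin and Novikoff (1963). Suppose that $\mathbb EZ=\mathbb EY$ and the density ratio $h=p_Z/p_Y$ is log-concave. Then $\{h\ge1\}$ is an interval. If its endpoints $a,b$ are finite, integrating $(x-a)(x-b)(h(x)-1)\le0$ against $p_Y$ gives $\mathrm{Var}\,Z\le\mathrm{Var}\,Y$. If it is unbounded, equality of masses and means forces $h=1$ almost everywhere.

For (a), take $Y$ exponential. For (b), let $Y$ be $\mathcal N(\theta,1)$ conditioned to be at most $t$. Its mean is $\theta-(\Phi'/\Phi)(t-\theta)$, which vanishes for some $\theta>0$. For that $\theta$, the truncated normal variance formula gives $\mathrm{Var}\,Y=1-t\theta$. As $\Phi'/\Phi$ is decreasing, $\theta\ge\Phi'(t)$. ∎

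*Proof of Lemma 2.* The conditioned measure has KL-divergence $K$ from $\gamma$. The Gaussian with the same first two moments has at least as much entropy, so its divergence is at most $K$. For $i\in U$, the margin $u_i$ is positive under the conditioned measure, and is either constant or log-concave. Apply Lemma A.1(a). ∎

**Lemma A.2.** *Let $W\subseteq\mathbb R^k$ be nonempty, closed and convex, with $\mathbb E\,\mathrm{dist}(g,W)\le\sqrt{\rho/8}$. If $G\in\mathbb R^{k\times\rho}$ is standard Gaussian, then $\{G\xi:|\xi|\le1\}$ misses $W$ with probability at most $e^{-\rho/16}$.*

*Proof.* Assume $W\ne\mathbb R^k$. Let $h$ be its support function and $T$ the set of unit vectors where $h$ is finite. If the two sets are disjoint, strict separation gives
$$
\Psi(G):=\inf_{v\in T}\big(|G^{\mathsf T}v|+h(v)\big)<0.
$$
Gordon's (1988) comparison inequality, valid for any set $T$ of unit vectors and any $h$ bounded below, gives
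$$
\mathbb E\Psi\ge\mathbb E|g'|+\mathbb E\inf_{v\in T}\big(\langle v,g\rangle+h(v)\big),\qquad g'\sim\mathcal N(0,I_\rho).
$$
The infimum is at least $-\mathrm{dist}(-g,W)$, and $\mathbb E|g'|\ge\sqrt{\rho/2}$. So $\mathbb E\Psi\ge\sqrt{\rho/8}$. Since $\Psi$ is 1-Lipschitz, Gaussian concentration completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 1(b)

Choose $s$ with $\overline\Phi(s)=\sqrt\varepsilon/L$, so that $1\le s^2\le3L$. Let $n=\lfloor N\varepsilon/(10\overline\Phi(s))\rfloor$, which is at least $N\sqrt\varepsilon L/20$. Inputs are uniform on $[n]$, all labels are $+1$, and $\phi(x)=e_x$. Take $P=\mathcal N(s\mathbf 1,I)$.

Conditioning $P$ on the positive orthant gives zero risk and $\mathrm{KL}\le2n\overline\Phi(s)\le N\varepsilon/5$. Thus $\overline p\le\varepsilon$.

Now let $Q'$ be Gaussian with finite KL and marginals $\mathcal N(m_x,\sigma_x^2)$. As $P$ is a product measure,
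$$
\mathrm{KL}(Q'\|P)\ge\textstyle\sum_x\frac12\big((m_x-s)^2+(\sigma_x-1)^2\big).
$$
Put $t=s+1/s$. If $m_x\ge t\sigma_x$, then $(m_x-s)-t(\sigma_x-1)\ge1/s$. By Cauchy–Schwarz, the $x$th summand is then at least $1/(10s^4)$. Otherwise, the error at $x$ is at least $\overline\Phi(t)\gtrsim\overline\Phi(s)$. Therefore
$$
\overline R_D(Q')+\tfrac1N\mathrm{KL}(Q'\|P)\gtrsim\min\{\overline\Phi(s),\,n/(Ns^4)\}\gtrsim\sqrt\varepsilon/L,
$$
and (2) gives the claim. ∎

### B.2 Proof of Theorem 3(a)

Let $n=\lfloor N\varepsilon/4\rfloor\ge43$. A task $D_y$ has uniform inputs on $[n]$ and a labelling $y$, drawn uniformly from $\{\pm1\}^n$. With $\phi(x)=e_x$, condition $\gamma$ on the observed labels. This gives zero empirical risk and $\mathrm{KL}\le n\log2$, so $\overline p\le\varepsilon$.

Now take any features, Gaussian prior and Gaussian posterior map, and let $\varepsilon'=\mathbb E\,\underline p$. We may assume $\varepsilon'\le\sqrt\varepsilon$. By Markov's inequality and (2), at least a quarter of all labellings have a Gaussian $Q_y$ with
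$$
\overline R_{D_y}(Q_y)\le r:=24\sqrt\varepsilon,\qquad\mathrm{KL}(Q_y\|P)\le K:=24N\varepsilon'.
$$
We show that, if $K$ is small, too many cells of a hyperplane arrangement lie near a Gaussian point.

**Reduction to independent normals:** In latent coordinates the prior is $\gamma$, and the score at $x$ has the form $b_x+\langle a_x,z\rangle$. Lift each $Q_y$ without changing its KL by leaving it standard on $\ker B$. Append $n$ independent standard coordinates under the prior and all posteriors, and replace $a_x$ by $(a_x,\upsilon e_x)$. For small $\upsilon>0$, the risks are at most $2r$ and the $a_x$ are linearly independent.

**Finding a nearby cell:** Let $\overline\Phi(t)=100r$ and $s^2=2/t$. For small $\varepsilon_0$, we have $s^2\le\frac12$ and $\log(t/2)\gtrsim\log L$. Consider the hyperplanes $\{z:sb_x+\langle a_x,z\rangle=0\}$, which do not depend on $y$.

Write $Q_y=\mathcal N(m,\Gamma)$. At all but $n/50$ inputs, its mean margin is at least $t$ standard deviations. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $s^2$. For $g\sim\gamma$, put $z_y=sm+\Pi g$.

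Since $|\Pi a_x|^2\le a_x^{\mathsf T}\Gamma a_x/s^2$, at those inputs $y_x(sb_x+\langle a_x,z_y\rangle)$ has mean at least $s^2t=2$ standard deviations. The expected number of incorrect signs is thus at most $(0.02+\overline\Phi(2))n<0.043n$. Moreover, by (3),
$$
\mathbb E|z_y-g|^2=s^2|m|^2+\mathrm{rank}(I-\Pi)\le10K/\log(t/2).
$$
Suppose that the right-hand side is at most $n/400$. By Markov's inequality, with probability at least $\frac14$, the point $z_y$ has at most $n/10$ incorrect signs and satisfies $|z_y-g|^2\le n/100$.

Let $Z$ count the closed cells within squared distance $n/100$ of $g$. A Hamming ball of radius $n/10$ has at most $e^{0.3251n}$ elements. Summing over the labellings $y$ above,
$$
2^n/16\le e^{0.3251n}\,\mathbb EZ.\tag{10}
$$

**Counting nearby cells:** We count by projecting onto faces, as do Klivans and Swartz (2011). The nearest point to $g$ in a cell is the projection of $g$ onto the intersection $E_I$ of the hyperplanes active there, indexed by $I\subseteq[n]$.

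Almost surely, $I$ determines the cell. Its signs outside $I$ are read from the projection. Its signs on $I$ are determined, through the KKT conditions, by the coefficients of the residual in the basis $(a_x)_{x\in I}$, which are almost surely nonzero.

The variable $\mathrm{dist}(g,E_I)^2$ is noncentral $\chi^2$ with $|I|$ degrees of freedom. Thus $\mathbb E\exp(-\frac{15}2\mathrm{dist}(g,E_I)^2)\le4^{-|I|}$, and
$$
\mathbb EZ\le e^{0.075n}(5/4)^n.
$$
With (10), this gives $2^n\le16e^{0.624n}$, which is false for $n\ge43$. Hence $K\ge n\log(t/2)/4000$, and so $\varepsilon'\gtrsim\varepsilon\log L$. ∎

### B.3 Proof of Theorem 3(b)

Put $M=N_{\rm prior}$. Inputs are uniform on $\mathbb F_2^{M+1}$, with labels $(-1)^{s\cdot x}$ for a uniformly random $s$. Let $E$ be the span of the prior inputs and $r\ge1$ its codimension. Counting the vectors orthogonal to $E$ gives $\mathbb E2^r\le3$.

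Choose $s_0$ consistent with the prior set, and take $\phi(x)=e_x$. Use the Gaussian prior $w_x=(-1)^{s_0\cdot x}g_{x+E}$, with one independent standard normal per coset of $E$. It labels every input correctly with probability $2^{-2^r}$. Conditioning on $S$ gives zero empirical risk and expected KL at most $3\log2$. The upper bound follows from (1).

Now take any features and Gaussian prior. Given the prior set, a fresh input lies outside $E$ with probability at least $\frac12$, and its label is then uniform. So the fraction $\omega$ of $S$ with nonpositive prior mean margin satisfies $\mathbb E\omega\ge\frac14$.

Consider such a point. If its prior margin is constant, every posterior with finite KL misclassifies it. Otherwise, scale the prior variance of the margin to one. A posterior margin $\mathcal N(t\sigma,\sigma^2)$ with $t>0$ requires
$$
\mathrm{KL}\ge\tfrac12\big((1+t^2)\sigma^2-1-\log\sigma^2\big)\ge\tfrac12\log(1+t^2).
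$$
Thus every Gaussian posterior has either $\mathrm{KL}\ge\frac12\log\log N$ or empirical risk at least $\omega\overline\Phi(\sqrt{\log N})$. In both cases, (1) gives $\underline p\gtrsim\omega\log\log(N)/N$. Take expectations. ∎

### B.4 Proof of Corollary 1

Let $M=CN$ for a large integer $C$. Given an $M\times M$ sign matrix, a task uses a uniformly random row as its labelling, with inputs uniform on the columns. With $\phi(x)=e_x$, the uniform prior on the rows and a point mass on a consistent row give the stated upper bound.

Suppose that some features, Gaussian prior and posterior map achieve $\mathbb E\,\underline p\le c$. For small enough $c$, Theorem 2 gives a centred prior of rank at most $4N$ with $\mathbb E\,\overline p\le1/40$. By Markov's inequality and the validity of $\overline p$, at least $M/4$ rows have a classifier of risk at most $1/10$ in the support of this prior. Hence some real matrix of rank at most $4N$ has the correct sign on at least $90\%$ of each of those rows.

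We show that this fails for some sign matrix. Warren's (1968) theorem, in the form allowing zeros (Alon, 1995), says that $a$ quadratic polynomials in $b\le a$ variables have at most $(16ea/b)^b$ sign patterns. With $a=M^2$ and $b=8NM$, matrices of rank at most $4N$ have at most $(2eC)^{8M^2/C}$ sign patterns.

Fix one pattern and a set of at least $M/4$ rows. By Hoeffding's inequality, a uniformly random sign matrix has the required agreement with probability at most $e^{-0.08M^2}$. For large $C$,
$$
2^M(2eC)^{8M^2/C}e^{-0.08M^2}<1,
$$
so some sign matrix admits no such approximation. ∎
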